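# Dimension-Free Probabilistic Inequalities for Wishart Matrices in the Loewner Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability $P$ that one Wishart matrix lies below another in the Loewner order, for arbitrary covariance matrices. We construct an explicit exponent $J$ such that $P\le e^{-J}$ in every dimension, for real and complex matrices. We prove a converse in which neither the dimension nor the covariance matrices appear. For complex matrices, $-\ln P\le J+C\sqrt{(2+J)\ln(2+J)}$ with an absolute constant $C$, and the bound $e^{-J}$ is also accurate to a factor $2p+2$ in dimension $p$. For real matrices, the converse has one further term, which is negligible when the sample sizes are large. As limiting cases we obtain both Loewner tails of the matrix gamma distribution.

## 1 Introduction

A basic way to compare two covariance estimates is to ask whether one is smaller in every direction. Let $X$ and $Y$ be independent $p\times p$ matrix gamma variables, for instance Wishart matrices. Write $X\preceq Y$ if $Y-X$ is positive semidefinite. We seek bounds for
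$$P=\Pr\{X\preceq Y\}.$$
This is the distribution function of Roy's largest root statistic for the equality of two covariance matrices, under an arbitrary alternative. If one matrix is deterministic, it becomes the lower tail of the largest eigenvalue, or the upper tail of the smallest eigenvalue, of a sample covariance matrix.

Chen [5] proposed to bound probabilities by an optimized likelihood ratio, in order to obtain explicit finite-sample inequalities with the exact exponent. Let $X$ have shape $\alpha$ and scale $\Sigma$, and let $z_j$ be the eigenvalues of $\Sigma^{-1}Z$. Theorem 13 of [5] gives
$$\Pr\{X\preceq Z\}\le\exp\Big(-\sum_{j=1}^p\big(z_j-\alpha-\alpha\ln\tfrac{z_j}{\alpha}\big)\Big)\qquad\text{for }Z\prec\mathbb E[X],\tag{1}$$
and the same bound for the opposite tail. The right side is the Chernoff bound for $p$ independent scalar variables, so it misses the effect of the off-diagonal entries. At $Z=\mathbb E[X]$ it equals $1$, although the probability can be exponentially small in $p^2$.

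Other approaches have their own limitations.

First, $P$ is a hypergeometric function of matrix argument [15]. This supports numerical evaluation [9, 12], but it does not reveal the size of $P$.

Second, if all $z_j$ are equal, the eigenvalues form a Coulomb gas. The large deviation rate is then known [6, 11, 16, 17], and there are finite-size estimates [1, 13]. For general covariance, the opposite tail of the largest eigenvalue was treated in [10, 14]. The tail studied here was left open in [14], where it is related to the spherical integrals of [8].

Third, closely related matrix integrals have been solved formally at large $p$ [2, 3, 4]. One discards a term in their differential equations and solves what remains by a square-root ansatz. This gives no error bound at finite $p$.

Our exponent $J$ comes from that ansatz, and a stationarity property like our Lemma 1 already appears in [4]. Our first observation is that the discarded terms have a sign, so that a maximum principle yields $P\le e^{-J}$ with no prefactor. Our second is that a one-parameter deformation of $J$ reverses the sign. Optimizing over that parameter gives, for complex matrices,
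$$J\le-\ln P\le J+C\sqrt{(2+J)\ln(2+J)}.$$
For real Wishart matrices with $n_1$ and $n_2\ge p+4$ degrees of freedom, the same holds with the additional term $CJ/\min\{n_1,n_2-p\}$. Nothing is assumed about spectra, outliers or aspect ratios, and $n_1$ may be smaller than $p$. One formula therefore covers every regime, from the Tracy–Widom scale to extreme deviations.

Section 2 presents the maximum principle and constructs $J$. Section 3 states the main inequalities. Section 4 treats a single matrix gamma variable, and Section 5 concludes. The proofs are in the appendices.

We put $\theta=\frac12$ for real symmetric matrices and $\theta=1$ for complex Hermitian matrices. The letter $C$ denotes positive absolute constants, which may change from line to line. The open upper half-plane is $\mathbb H$, and $\mathbf 1=(1,\dots,1)$.

## 2 Maximum Principle Method

Let $\Gamma_p(a,\Sigma)$ be the law with Laplace transform $\mathbb E[e^{-\operatorname{tr}TX}]=\det(I+\Sigma T)^{-a}$, where $\Sigma\succ0$. It exists if $a/\theta\in\mathbb N$ or $a>\theta(p-1)$. For $a=\theta n$ it is the law of $\theta$ times a Wishart matrix with $n$ degrees of freedom.

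Let $X\sim\Gamma_p(a,\Sigma_1)$ and $Y\sim\Gamma_p(b,\Sigma_2)$ be independent, with $a\ge\theta$ and $b>\theta p$. Put
$$b'=b-\theta p,\qquad c=a+b',\qquad m=\min\{a,b'\}.$$

### 2.1 General Principle

By invariance, $P$ depends on the scale matrices only through the eigenvalues $z_1,\dots,z_p$ of $\Sigma_2(\Sigma_1+\Sigma_2)^{-1}$. Explicitly, $P=F(z)$, where
$$F(z)=\Pr\{DX_0D\preceq Y_0\},\qquad D=\operatorname{diag}\Big(\sqrt{(1-z_j)/z_j}\Big),$$
and $X_0,Y_0$ have identity scale. This defines $F$ on $(0,1]^p$. Let $\sigma(t)=t(1-t)$, $\tau(t)=(a+b)t-a$, and
$$L_jf=\frac1{\sigma(z_j)}\Big[\partial_j\big(\sigma(z_j)\partial_jf\big)+\tau(z_j)\partial_jf+\theta\sum_{l\ne j}\frac{\sigma(z_j)\partial_jf-\sigma(z_l)\partial_lf}{z_j-z_l}\Big].$$
For smooth symmetric $f$, this extends by continuity to points with equal coordinates.

**Theorem 1.**

*(I) $F$ is continuous, $F(\mathbf 1)=1$, and $F(z)\to0$ as $\min_jz_j\to0$. Its value is unchanged if a coordinate equal to $1$ is deleted and $b$ is replaced by $b-\theta$.*

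*(II) $L_jF=0$ on $(0,1)^p$ for every $j$.*

*(III) Let $f$ be symmetric, and smooth near $z\in(0,1)^p$. If $f-F$ has a local maximum at $z$, then $L_jf(z)\le0$ for every $j$. At a local minimum, $L_jf(z)\ge0$ for every $j$.*

The proof is in Appendix A. Assertion (II) is a form of Muirhead's differential equations.

### 2.2 Construction of the Exponent

Fix $\zeta\in\mathbb H$ and let $s=\operatorname{Im}\zeta$. For real $t$, define $R(t)>0$ and $\varphi(t)\in(0,\pi)$ by $t-\bar\zeta=R(t)e^{i\varphi(t)}$. Put
$$E(t)=e^{i\varphi(t)},\qquad x(t)=\tan\frac{\varphi(t)}2.$$
Both $\varphi$ and $x$ are decreasing. Set $z_0=0$ and $z_*=1$. A subscript $k\in\{0,1,\dots,p,*\}$ denotes evaluation at $z_k$, and $y=1/x_0$. Attach to these indices the weights and nodes
$$(w_0,\xi_0)=(-a,-y),\qquad(w_j,\xi_j)=(\theta,x_j),\qquad(w_*,\xi_*)=(-b,x_*).$$
Define
$$\Phi(\zeta)=aE_0+\theta\sum_{j=1}^pE_j-bE_*+c,\qquad\mathcal J(z,\zeta)=\frac1{2\theta}\sum_{k,l}w_kw_l\ln(1+\xi_k\xi_l).\tag{2}$$
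The exponent is
$$J(z)=\begin{cases}\mathcal J(z,\zeta)&\text{if }\Phi(\zeta)=0\text{ for some }\zeta\in\mathbb H,\\0&\text{if }\Phi\text{ has no root in }\mathbb H.\end{cases}$$
Thus computing $J$ requires solving for one complex number, whatever the dimension.

For the lower bounds we also use the deformation
$$\Phi_\nu=\Phi+2\nu(E_0-E_*),\qquad\nu\ge0.$$
These definitions and the next theorem apply to all real $a>0$ and $b>\theta p$.

**Theorem 2.**

*(I) For $\nu>0$ and $z\in[0,1]^p$, the function $\Phi_\nu$ has exactly one root in $\mathbb H$.*

*(II) For $z\in(0,1]^p$, the function $\Phi$ has at most one root in $\mathbb H$. It has one if and only if*
$$V(t):=\frac b{1-t}-\frac at-\theta\sum_{j=1}^p\frac1{z_j-t}<0\qquad\text{for all }0<t<\min_jz_j.$$

*(III) These roots are nondegenerate, and hence smooth in the parameters. The function $J$ is continuous on $(0,1]^p$.*

*(IV) Let the parameters tend to $(a,b,z)$, with $z\in(0,1]^p\setminus\{\mathbf 1\}$, and let $\nu\to0$. Any corresponding sequence of roots tends to the root of $\Phi$ if there is one. Otherwise all $\xi_k\to0$. In both cases $\mathcal J\to J(z)$.*

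The proof is in Appendix B.

Deleting a coordinate equal to $1$ and replacing $b$ by $b-\theta$ leaves $b'$, $\Phi_\nu$ and $\mathcal J$ unchanged, just as it does $F$. We call this operation *reduction*. It turns an extremum at any $z\ne\mathbf 1$ into an interior extremum in a lower dimension.

## 3 Comparison of Two Matrix Gamma Variables

The next two theorems are our main results. In both, $P=\Pr\{X\preceq Y\}$ and $J=J(z)$.

**Theorem 3.** *For real and for complex matrices, $P\le e^{-J}$.*

The proof is in Appendix C.

**Theorem 4.**

*(I) For complex matrices, $P\ge\dfrac{e^{-J}}{2+2\min\{p,m\}}$.*

*(II) For complex matrices, $-\ln P\le J+C\sqrt{(2+J)\ln(2+J)}$.*

*(III) For real matrices with $b'\ge2$,*
$$-\ln P\le J+C\sqrt{(2+J)\ln(2+J)}+\frac{CJ}m.$$

The proof is in Appendix D. Together, the two theorems show that the exponent is exact whenever the event is rare.

**Corollary 1.** *Let $p,a,b,\Sigma_1,\Sigma_2$ vary along any sequence, with $m\to\infty$ in the real case. Then $P\to0$ if and only if $J\to\infty$, and in that case $-\ln P/J\to1$.*

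In particular, $J$ is the exponent of the type II error of Roy's test for two covariance matrices, uniformly over all alternatives.

## 4 Matrix Gamma Distribution

Now let $X\sim\Gamma_p(\alpha,\Sigma)$ with $\alpha\ge\theta$. Let $Z\succ0$ be deterministic, and let $z_1,\dots,z_p$ be the eigenvalues of $\Sigma^{-1}Z$. Sample means are included, because the mean of $n$ independent copies of $X$ has law $\Gamma_p(n\alpha,\Sigma/n)$. Define
$$\Phi_\pm(\zeta)=\alpha\big(E(0)+1\big)+\theta\sum_{j=1}^p\big(\pm E(z_j)-1\big)-is.$$
Put $(w_0,\xi_0)=(-\alpha,-1/x(0))$ and $w_j=\theta$. Take $\xi_j=x(z_j)$ for the sign $+$, and $\xi_j=-1/x(z_j)$ for the sign $-$. Let
$$J_\pm=\frac1{2\theta}\Big[\sum_{k,l=0}^pw_kw_l\ln(1+\xi_k\xi_l)-s\sum_{k=0}^pw_k\xi_k+\frac{s^2}4\Big]\tag{3}$$
at a root of $\Phi_\pm$ in $\mathbb H$, and let $J_\pm=0$ if there is none.

**Theorem 5.** *Each of $\Phi_\pm$ has at most one root in $\mathbb H$, where for the sign $-$ we assume $\alpha>\theta p$. Moreover,*
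$$\Pr\{X\preceq Z\}\le e^{-J_+},\qquad\Pr\{X\succeq Z\}\le e^{-J_-}.$$
*Theorem 4 holds for the first probability with $(a,b')=(\alpha,\infty)$, and for the second with $(a,b')=(\infty,\alpha-\theta p)$.*

The proof is in Appendix E.

As an illustration, take $\alpha=\theta p$ and $Z=4v\,\mathbb E[X]$ with $0<v<1$. The root is $\zeta=2\theta p\,(v+i\sqrt{1-v^2})$, and
$$J_+=\theta p^2\Big(-\ln v+2v-\frac{v^2}2-\frac32\Big)=\theta p^2\sum_{k\ge3}\frac{(1-v)^k}k.$$
This agrees with the asymptotic rate of [16]. At $Z=\mathbb E[X]$, where (1) gives $1$, we obtain a bound smaller than $e^{-0.35\,\theta p^2}$. For $1-v=t(2p)^{-2/3}$, the first term of the series is the Tracy–Widom exponent $\theta t^3/12$.

## 5 Conclusion

We have found an explicit exponent for Loewner-order probabilities of Wishart matrices with arbitrary covariances. It gives an upper bound with prefactor one and a converse with absolute constants. We have not determined whether the logarithm and the term $J/m$ in Theorem 4 (III) can be removed.

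## Appendix A Proof of Theorem 1

(I) Continuity holds because $Y_0$ has a density. The limit follows from $F\le\Pr\{D_{jj}^2(X_0)_{jj}\le(Y_0)_{jj}\}$. If $z_p=1$, the event compares the leading block of $DX_0D$ with the Schur complement of $(Y_0)_{pp}$. That complement has law $\Gamma_{p-1}(b-\theta,I)$.

(II) Put $d=1+\theta(p-1)$ and $\Lambda=D^{-2}$. Let $\mathcal R_a$ be the Riesz measure with Laplace transform $\det^{-a}$; see [7]. Then
$$F=(\det\Lambda)^a\iint_{X\preceq Y}e^{-\operatorname{tr}\Lambda X-\operatorname{tr}Y}\,\mathcal R_a(dX)\,\mathcal R_b(dY).$$
Substitute $X=Y^{1/2}UY^{1/2}$, so that $\mathcal R_a(dX)=(\det Y)^a\mathcal R_a(dU)$. The integral in $U$ depends only on the eigenvalues of $Y^{1/2}\Lambda Y^{1/2}$, so this matrix may be replaced by $\Lambda^{1/2}Y\Lambda^{1/2}$. Integration in $Y$ gives
$$F\propto(\det\Lambda)^a\int_{U\preceq I}\det(I+\Lambda U)^{-a-b}\,\mathcal R_a(dU).$$

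For a zonal polynomial $C_\kappa$, the same substitution gives
$$\int_{X\preceq Y}C_\kappa(X)\,\mathcal R_a(dX)=\mu_\kappa(\det Y)^aC_\kappa(Y)$$
for a number $\mu_\kappa$. Integrate against $e^{-\operatorname{tr}Y}dY$ and use $\int C_\kappa(X)e^{-\operatorname{tr}X}\mathcal R_a(dX)=(a)_\kappa C_\kappa(I)$. This yields $\mu_\kappa\propto(a)_\kappa/(a+d)_\kappa$, also when $\mathcal R_a$ is singular.

Expanding the determinant for small $\Lambda$ and continuing analytically, we find
$$F\propto(\det\Lambda)^a\,{}_2F_1(a,a+b;a+d;-\Lambda)=\prod_jz_j^a\cdot{}_2F_1(a,d-b;a+d;z).$$
The equality is Euler's transformation. The function $G={}_2F_1(a_1,a_2;a_3;z)$ satisfies
$$\sigma(z_j)\partial_j^2G+\big[a_3+1-d-(a_1+a_2+2-d)z_j\big]\partial_jG+\theta\sum_{l\ne j}\frac{\sigma(z_j)\partial_jG-\sigma(z_l)\partial_lG}{z_j-z_l}=a_1a_2G.$$
For these two facts, see [15, Theorems 7.4.3 and 7.5.5] when $\theta=\frac12$, and [18] for general $\theta$. Substitute $G\propto F\prod z_j^{-a}$. The terms without derivatives of $F$ cancel, and the bracket becomes $\sigma'(z_j)+\tau(z_j)$. Hence $L_jF=0$.

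(III) At a local maximum, $h=f-F$ has zero gradient and a negative semidefinite Hessian. Therefore
$$L_jf=L_jh=\partial_j^2h+\theta\sum_{l\ne j,\ z_l=z_j}\tfrac12(\partial_j-\partial_l)^2h\le0.$$
The case of a minimum is the same. ∎

## Appendix B Proof of Theorem 2

Let $W_0=a+2\nu$, $W_j=\theta$, $B=b+2\nu$, $h_k=1-z_k$ and $\varrho=R_*$. In this appendix, sums run over $0\le k\le p$. Taking imaginary and real parts shows that $\Phi_\nu=0$ is equivalent to
$$\sum W_k\frac{h_k}{R_k}=c,\qquad\sum W_k\frac\varrho{R_k}=B.\tag{4}$$
We may write $R_k^2=(h_k-\varrho)^2+4h_k\varrho\eta$, where $(\varrho,\eta)\in(0,\infty)\times(0,1)$ are smooth coordinates on $\mathbb H$. Put
$$Q_\pm=\sum W_k\frac{h_k\pm\varrho}{R_k},\qquad S_\pm=2\sum W_k\frac{h_k\varrho(h_k\pm\varrho)}{R_k^3}.$$
Then (4) reads $Q_-=a-\theta p-2\nu$ and $Q_+=c+B$. Differentiation gives
$$\varrho\,\partial_\varrho Q_-=-\eta S_+,\quad\partial_\eta Q_-=-S_-,\quad\varrho\,\partial_\varrho Q_+=(1-\eta)S_-,\quad\partial_\eta Q_+=-S_+.$$
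Since $S_+>0$, the Jacobian never vanishes.

For fixed $\eta$, the function $Q_-$ decreases strictly in $\varrho$, from $W_0-\theta p+2\theta\,\#\{j\ge1:h_j>0\}$ to $-W_0-\theta p$. If $\nu=0$ and $z=\mathbf 1$, the first equation has no solution, in agreement with (II). In every other case it has a unique solution $\varrho(\eta)$. Along this curve,
$$\frac{dQ_+}{d\eta}=-S_+-\frac{(1-\eta)S_-^2}{\eta S_+}<0,$$
and $Q_+\to W_0+\theta p<c+B$ as $\eta\to1$. Hence there is at most one root. There is one exactly when the limit of $Q_+$ as $\eta\to0$ exceeds $c+B$.

(I) Let $\nu>0$ and $\eta\to0$. Each fraction in $Q_-$ lies in $[-1,1]$. A limit point of $\varrho(\eta)$ below $1$ would give $Q_-\ge W_0-\theta p$ in the limit. A limit point above $1$ would give $Q_-\to-W_0-\theta p$. Both contradict the first equation. So $\varrho\to1$, $R_0\to0$ and $Q_+\to\infty$.

(II) Let $\nu=0$ and $z\ne\mathbf 1$. For $\max_{j\ge1}h_j<\varrho<1$ and $\eta=0$,
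$$Q_-=a-\theta p,\qquad Q_+=c+b-2\varrho V(1-\varrho),\qquad\partial_\eta Q_-=-\varrho\,\partial_\varrho Q_+.$$
On this interval $Q_+(\cdot,0)$ is strictly convex and tends to infinity at both ends. By the last identity, $\partial_\eta Q_-$ changes sign from positive to negative at the minimizer. Hence $\varrho(\eta)$ tends to the minimizer as $\eta\to0$. The minimum exceeds $c+b$ exactly when $V<0$ on $(0,\min z_j)$.

(IV) By the first equation in (4), the roots are bounded and stay away from $0$ and from each $z_j<1$. They also stay away from $1$, since otherwise $Q_-\ge a-\theta p+2\theta$ in the limit. So every limit point $\zeta$ satisfies (4).

If $\zeta\in\mathbb H$, it is the root of $\Phi$. A real $\zeta>1$ is impossible, since it gives $Q_+=a+\theta p$. For real $\zeta<1$, the equation for $Q_-$ forces $0<\zeta<\min z_j$, and then $V(\zeta)=0$. In this case $\Phi$ has no root and all $\xi_k\to0$.

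(III) By nondegeneracy, the set of parameters with a root is open. By (II), $J$ vanishes near $\mathbf 1$. Continuity now follows from (IV). ∎

## Appendix C Proof of Theorem 3

We first establish four lemmas, which will also serve for Theorem 4. In them $\nu\ge0$, $z\in(0,1)^p$, and $\zeta$ is the root of $\Phi_\nu$.

For $0<t<1$, write $x=x(t)\in(x_*,1/y)$ and $R=R(t)$. Put $r=s/2$ and
$$\Delta(x)=(x+y)(x-x_*)(1-xy)(1+xx_*).$$
From $t-\operatorname{Re}\zeta=r(1/x-x)$ and $R=r(1/x+x)$ we obtain
$$\frac{dx}{dt}=-\frac xR,\qquad\sigma=\frac{r^2\Delta(x)}{x^2yx_*},\qquad\gamma:=1-(R_0-R_*)^2=\frac{4r^2(1-yx_*)^2}{yx_*},\tag{5}$$
$$\frac{R_0}t=\frac{x(1+y^2)}{(x+y)(1-xy)},\qquad\frac{R_*}{1-t}=\frac x{x-x_*}-\frac{xx_*}{1+xx_*}.\tag{6}$$
Define
$$g(x)=\sum_k\frac{w_k\xi_k}{1+x\xi_k},\qquad u(t)=\frac{xg(x)}R,\qquad H(t)=\frac\gamma{\sigma R^2},\qquad K(t)=\frac{\theta s^2}{4R^4}.$$
A prime on a function of $t$ denotes its derivative with $z$ and $\zeta$ held fixed. Let $\psi=\varphi_0-\varphi_*$ and $\chi=\cos^2(\psi/2)$, and set
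$$J_\nu(z)=\mathcal J(z,\zeta)+\frac{2\nu^2}\theta\ln\chi.$$

**Lemma 1.** *$\partial_jJ_\nu=-u(z_j)$ and $\partial_\nu J_\nu=\frac{4\nu}\theta\ln\chi$.*

*Proof.* Regard $\zeta$ as a free variable, and let $\mathcal D=2is\,\partial_\zeta$. Then $\mathcal D\varphi=E\sin\varphi$ and $\mathcal D\ln x=E$.

Put $e_k=(1+i\xi_k)/(1-i\xi_k)$, so that $e_0=-E_0$ and $e_k=E_k$ otherwise. Then
$$\mathcal D\ln(1+\xi_k\xi_l)=-\tfrac12(e_k-1)(e_l-1),\qquad\Phi=\sum_kw_k(e_k-1)=2ig(-i).$$
It follows that
$$\mathcal D\mathcal J=-\frac{\Phi^2}{4\theta}.\tag{7}$$
Similarly, $\mathcal D\ln\chi=\frac12(E_0-E_*)^2$. So the root of $\Phi_\nu$ is a critical point of the real function $\mathcal J+\frac{2\nu^2}\theta\ln\chi$. We may therefore differentiate with $\zeta$ held fixed. ∎

**Lemma 2.** *For $0<t<1$,*
$$\sigma u^2+\tau u+\theta\sum_{l=1}^p\frac{(\sigma u)(t)-(\sigma u)(z_l)}{t-z_l}=\nu^2\sigma H.$$

*Proof.* By continuity we may take the $z_l$ distinct. With $\hat R_k=r(\xi_k+1/\xi_k)$, we have
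$$\frac{2x\xi_k}{1+x\xi_k}=1+\frac{\hat R_k-R}{t-z_k},\qquad V=\sum_k\frac{w_k}{t-z_k}.$$
Hence $2u+V=h/R$, where $h(t)=-c+\sum_kw_k\hat R_k/(t-z_k)$. Note that $h(\zeta)=-\Phi$.

Since $R^2=(t-\zeta)(t-\bar\zeta)$, the function
$$\sigma(u^2+Vu)=\frac\sigma4\Big(\frac{h^2}{R^2}-V^2\Big)$$
is rational. The right side shows that it is regular at $0$ and $1$ and vanishes at infinity. The left side shows that at $z_l$ it has at most a simple pole, with residue $\theta(\sigma u)(z_l)$.

Subtracting these poles gives the left side of the lemma. It therefore equals $\ell(t)/R^2$ for a real polynomial $\ell$ of degree at most one. Using $E_0=-R_0/\zeta$ and $E_*=R_*/(1-\zeta)$, we find
$$\ell(\zeta)=\nu^2\zeta(1-\zeta)(E_0-E_*)^2=\nu^2\big[2\operatorname{Re}\zeta-2R_0^2+2R_0R_*\big]=\nu^2\gamma.$$
This value is real, so $\ell\equiv\nu^2\gamma$. ∎

**Lemma 3.** *We have $u>0$, $K\le\theta H/16$, and*
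$$-\frac{(\sigma u)'}\sigma\le2u\Big(\frac1\sigma+\sqrt H\Big).$$
*If $\nu=0$, then $(\sigma u)'\le0$.*

*Proof.* Let $k_j=\theta x_j(x_j+y)(x_j-x_*)/(1+x_j^2)>0$. We claim that
$$(1-xy)(1+xx_*)g(x)=(1+x^2)\sum_j\frac{k_j}{1+xx_j}+2\nu(1-yx_*)x.\tag{8}$$
The residues at $-1/x_j$ agree, so the two sides differ by a real polynomial of degree at most one. This polynomial vanishes at $x=-i$, because $g(-i)=i\nu(E_0-E_*)$. This proves (8). By (5),
$$\sigma u=\frac r{yx_*}(x+y)(x-x_*)\Big[\sum_j\frac{k_j}{1+xx_j}+\frac{2\nu(1-yx_*)x}{1+x^2}\Big]>0.$$
For $\nu=0$ this increases with $x$, so it decreases with $t$.

In general, $x\frac d{dx}\ln$ of each term in the bracket is at most $1-xx_*/(1+xx_*)$. By (6) and $R_0+R_*\ge1$,
$$-\frac{(\sigma u)'}{\sigma u}\le\frac1R\Big(\frac{R_0}t+\frac{R_*}{1-t}+1\Big)\le2\Omega,\qquad\Omega:=\frac1R\Big(\frac{R_0}t+\frac{R_*}{1-t}\Big).$$
The identity $R^2=(1-t)R_0^2+tR_*^2-\sigma$ gives $\Omega^2=\sigma^{-2}+H$, which proves the displayed bound.

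The same identity and the Cauchy–Schwarz inequality give $R^2/\sigma\ge(R_0+R_*)^2-1$. By Heron's formula, the right side equals $4s^2/\gamma$. This is the inequality $K\le\theta H/16$. ∎

**Lemma 4.** *Define $K_j$ by $\partial_j[u(z_j)]=u'(z_j)-K_j$, where the left side is the total derivative in $z_j$. Then $K_j\le6K(z_j)$. If $\nu=0$, then $K_j=K(z_j)$.*

*Proof.* The dependence of $g$ on $\xi_j$ contributes $K(z_j)$ to $K_j$. It remains to account for the motion of $\zeta$. By (7), $\mathcal D[u(z_j)]=\Phi\,\partial_j\Phi/(2\theta)$, which vanishes if $\nu=0$.

Let $\nu>0$. Assign the weights $a+2\nu$, $\theta$, $-b-2\nu$ and $-c$ to the angles $\varphi_0$, $\varphi_l$, $\varphi_*$ and $\pi$, respectively. Denote the weighted sum by $\langle\cdot\rangle$. The root equation says that $\langle e^{\pm i\varphi}\rangle=0$. At the root,
$$\partial_{\bar\zeta}\Phi_\nu=0,\qquad\mathcal D\Phi_\nu=\tfrac12M\ \text{ with }M=\langle e^{3i\varphi}\rangle,\qquad\partial_j\Phi=-\frac{i\theta sE_j}{R_j^2}.$$
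Implicit differentiation now yields
$$K_j=K(z_j)\Big(1-8\operatorname{Re}\frac{\Phi E_j^2}M\Big).\tag{9}$$
Put $\bar\varphi=(\varphi_0+\varphi_*)/2$, $\mu=\sin(\psi/2)$ and $\lambda=\sin\bar\varphi\ge\mu$. Then $\Phi=-4i\nu\mu e^{i\bar\varphi}$.

To bound $|M|$, write $\vartheta=\varphi-\bar\varphi$ and use the test function
$$q(\varphi)=\frac{\sin\vartheta}\mu-\frac{(\mu^2-\sin^2\vartheta)\cos\varphi}{\mu(\mu+\lambda)}.$$
It satisfies $q(\varphi_0)=q(\pi)=1$ and $q(\varphi_*)=-1$. On $[\varphi_*,\varphi_0]$,
$$q+1=\frac{\mu+\sin\vartheta}\mu\Big(1-\frac{(\mu-\sin\vartheta)\cos\varphi}{\mu+\lambda}\Big)\ge0.$$
Hence $\langle q\rangle\ge a+b+4\nu-c-\theta p=4\nu$. Apart from first harmonics, $q$ is a third harmonic of amplitude $1/(4\mu(\mu+\lambda))$. Therefore $|M|\ge16\nu\mu(\mu+\lambda)$.

To locate the argument of $M$, note that
$$M=-4E_*\big\langle\sin\varphi\,\sin(\varphi-\varphi_*)\,e^{i\varphi}\big\rangle.$$
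The last sum is a positive combination of $E_0,\dots,E_p$, so its argument $\tilde\varphi$ lies in $[\varphi_*,\varphi_0]$. Consequently,
$$8\Big|\operatorname{Re}\frac{\Phi E_j^2}M\Big|\le\frac{2\big|\sin\big(\bar\varphi+\frac\psi2+2(\varphi_j-\bar\varphi)-(\tilde\varphi-\bar\varphi)\big)\big|}{\mu+\lambda}\le\frac{2(\lambda+4\mu)}{\mu+\lambda}\le5.$$
The lemma follows from (9). ∎

For any $\varepsilon\ge0$ and $f=e^{-(1+\varepsilon)J_\nu}$, Lemmas 1 and 2 give
$$\frac{L_jf}{(1+\varepsilon)f}=\varepsilon u^2+\nu^2H+(1-\theta)\frac{(\sigma u)'}\sigma-K_j\qquad\text{at }t=z_j.\tag{10}$$

We can now prove Theorem 3. Suppose that $F>e^{-J}$ somewhere. By Theorems 1 (I) and 2 (III), the function $e^{-J}-F$ attains a negative minimum on $(0,1]^p$. At that point $J>0$, so $\Phi$ has a root and $z\ne\mathbf 1$.

After reduction, the point is interior and $J$ is smooth near it. Apply (10) with $\nu=\varepsilon=0$. Lemmas 3 and 4 give $L_je^{-J}<0$, which contradicts Theorem 1 (III). ∎

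## Appendix D Proof of Theorem 4

We keep the notation of Appendix C and prove three more lemmas. Let $\omega_k=2\arctan\xi_k$. Thus $\omega_0=\varphi_0-\pi$, and $\omega_k=\varphi_k$ otherwise. All these angles lie in an interval of length less than $\pi$. Define
$$N=\sum_jN_j,\qquad N_j=\theta\sin\frac{\omega_j-\omega_0}2\sin\frac{\omega_j}2\sin\frac{\omega_j-\omega_*}2=\frac{k_j}{\sqrt{(1+y^2)(1+x_*^2)(1+x_j^2)}},$$
and let $\beta=\min_j\sin\frac{\omega_j-\omega_0}2$. For $\nu>0$, put
$$G(z,\nu)=J_\nu(z)-J_\nu(\mathbf 1),\qquad\rho(z,\nu)=\frac{\chi(z,\nu)}{\chi(\mathbf 1,\nu)},$$
and let $G(z,0)=J(z)$. Both $G$ and $\rho$ are invariant under reduction.

**Lemma 5.** *For $\nu>0$, we have $0\le\nu(\rho-1)\le\min\{\theta p/2,\ m/2,\ N/\beta\}$.*

*Proof.* Let $v=(b'+2\nu)E_*-(a+2\nu)E_0$. Then
$$4(a+2\nu)(b'+2\nu)\chi=(c+4\nu)^2-|v|^2.\tag{11}$$
The root equation reads $v=c+\theta\sum_j(E_j-E_*)$. In particular, $v=c$ at $z=\mathbf 1$.

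The argument $\omega$ of $v$ lies in $[\omega_0,\omega_*]$, so $\cos(\omega_j-\omega)\le\cos(\omega_*-\omega)$. Projecting the root equation onto $e^{i\omega}$ gives $|v|\le c$. By (11),
$$1\le\rho\le1+\frac{c-|v|}{4\nu}.$$
Now $|v|\ge|a-b'|=c-2m$. Also,
$$c-|v|\le c-\operatorname{Re}v=2\theta\sum_j\sin\frac{\omega_j+\omega_*}2\sin\frac{\omega_j-\omega_*}2\le\min\{2\theta p,\ 4N/\beta\}.\qquad∎$$

**Lemma 6.** *At the root of $\Phi_\nu$,*
$$2\theta\mathcal J(z,\zeta)\ge\frac{N^2}{12}-4\nu N-2\nu^2.$$
*At $z=\mathbf 1$ we also have $\mathcal J\le0$. Consequently $J\ge0$, and $N^2\le C(G+\nu^2)$.*

*Proof.* For two systems of weights on the nodes, let $\mathcal Q(w,\tilde w)=\sum w_k\tilde w_l\ln(1+\xi_k\xi_l)$. Split $w=w^\circ+\nu w^\bullet$ according to the two terms of (8), and write $g=g^\circ+\nu g^\bullet$. With $A=(1-yx_*)/(y+x_*)$, the system $w^\bullet$ has weight $-2A/y$ at $-y$ and $-2A/x_*$ at $x_*$. For any $\tilde w$ with corresponding function $\tilde g$,
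$$\mathcal Q(\tilde w,w^\bullet)=2A\Big(\frac1y\int_{-y}^0\tilde g-\frac1{x_*}\int_0^{x_*}\tilde g\Big).$$
On $[-y,x_*]$, the function $g^\bullet$ has the sign of $x$ and satisfies $|g^\bullet|\le2|x|$. Hence $-2\le\mathcal Q(w^\bullet,w^\bullet)\le0$. At $z=\mathbf 1$ we have $g^\circ=0$, which proves the second assertion.

Next,
$$g^\circ(x)=\frac{1+x^2}{1+xx_*}\sum_j\frac{k_j}{x_j+y}\Big(\frac y{1-xy}+\frac{x_j}{1+xx_j}\Big).$$
The first factor is at least $1$ on $[-y,0]$ and at most $1$ on $[0,x_*]$. Therefore
$$\mathcal Q(w^\circ,w^\bullet)\ge2A\sum_j\frac{k_jy}{x_j+y}\Big(\frac1{1+y^2}-\frac1{1-yx_*}\Big)=-2\sum_j\frac{k_jy^2}{(x_j+y)(1+y^2)}\ge-2N.$$
The last step uses $x_*\le x_j$ and $y(1+x_j^2)\le x_j+y$.

It remains to bound $\mathcal Q(w^\circ,w^\circ)$. The $j$th summand of $w^\circ$ vanishes if $z_j=1$. Otherwise it sits at the angles $\omega_0,\omega_*,\omega_j$, with weight $\theta$ at $\omega_j$. Add a weight at the angle $0$ to make its total mass zero; this does not affect $\mathcal Q$. Since its function $g$ vanishes at $-i$, the resulting functional annihilates $1$, $\cos\omega$ and $\sin\omega$.

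Use the coordinate $\mathsf v=\tan\frac{\omega-\bar\omega}2$, where $\bar\omega=(\omega_0+\omega_j)/2$, so that $|\mathsf v|\le1$. Applied to a function $f$, the functional is a multiple of the third divided difference of $(1+\mathsf v^2)f$. Comparing the weights at $\omega_j$ shows that the multiple is at least $N_j$. Moreover,
$$\partial_{\mathsf v}^3\big[(1+\mathsf v^2)f\big]=\frac8{(1+\mathsf v^2)^2}(\partial_\omega^3+\partial_\omega)f.$$
A third divided difference is one sixth of an average of the third derivative. Summing over $j$, we obtain a function $S\ge0$ with $\int S\ge N/3$ such that
$$\sum_kw_k^\circ\big(f(\omega_k)-f(0)\big)=\int S(\omega)\,(f'''+f')(\omega)\,d\omega.\tag{12}$$

Up to functions of one variable, $\ln(1+\xi_k\xi_l)$ equals $\ln\cos\frac{\omega_k-\omega_l}2$. Applying (12) in both variables gives
$$\mathcal Q(w^\circ,w^\circ)=\iint S(\omega)S(\tilde\omega)\,\mathcal K(\omega-\tilde\omega)\,d\omega\,d\tilde\omega,\qquad\mathcal K(\omega)=\tfrac14(\partial_\omega^2+1)^2\sec^2\frac\omega2.\tag{13}$$
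The Taylor coefficients of $\sec^2$ are nonnegative, so $\mathcal K\ge\mathcal K(0)=\frac34$ on $(-\pi,\pi)$. Hence $\mathcal Q(w^\circ,w^\circ)\ge N^2/12$, and the first assertion follows.

Finally, $\rho\ge1$ and the second assertion give $G\ge\mathcal J(z,\zeta)$. This proves the bound on $N$. ∎

**Lemma 7.** *Let $a\ge\frac12$ and $b'\ge2$. Let $J^\sharp$ be the exponent for the parameters $(a+1,b-1)$ and the same $z$. Then*
$$J^\sharp\le J+C\big(J/m+\sqrt{1+J}\big).$$

*Proof.* We first show that, at a root with $\nu=0$,
$$-\ln\sin^2(\psi/2)\le C(1+J/m^2).\tag{14}$$
We may assume $\psi\le1$. Taylor's formula for $\partial_\omega^3+\partial_\omega$ identifies the function in (12) as
$$S(\omega)=\sum_{\omega_k>\omega}w_k\big(1-\cos(\omega_k-\omega)\big),$$
where the angle $0$ is included with weight $c$.

On $[\omega_0,0]$ this equals $a(1-\cos(\omega-\omega_0))$. On $[0,\omega_*]$ it satisfies $S''=-b'-S\le-b'$, so
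$$S(\omega)\ge(\omega_*-\omega)\Big(\frac{S(0)}{\omega_*}+\frac{b'\omega}2\Big).$$
Thus $S(\omega)\ge C^{-1}m\operatorname{dist}(\omega,\{\omega_0,\omega_*\})^2$ on $[\omega_0,\omega_*]$, an interval of length $\pi-\psi$. The positive function $\mathcal K$ has poles of order six at $\pm\pi$. By (13),
$$CJ\ge m^2\int_0^1\!\!\int_0^1\frac{v^2\tilde v^2\,dv\,d\tilde v}{(\psi+v+\tilde v)^6}\ge C^{-1}m^2\ln\frac1\psi.$$
This proves (14).

Let $I(\delta)$ be the exponent for $(a+\delta,b-\delta)$, where $-m/2\le\delta\le1$. In this range, $\min\{a+\delta,b'-\delta\}\ge m/2$. By (7), its first two derivatives may be computed with $\zeta$ held fixed. Wherever a root exists,
$$\theta I'=\int_{-y}^{x_*}g>0,\qquad\theta I''=\ln\frac{(1+y^2)(1+x_*^2)}{(1-yx_*)^2}=-\ln\sin^2\frac\psi2.$$
By Theorem 2, a root exists exactly when $\delta$ exceeds a threshold. If that threshold lies in our range, then $I$ and $I'$ tend to $0$ there. So $I$ is nonnegative, nondecreasing and $C^1$, with $I''\le C(1+I/m^2)$.

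For $0\le\delta\le1$, take $h=\min\{m/2,\sqrt{1+I(\delta)}\}$. Then
$$0\le I(\delta-h)\le I(\delta)-hI'(\delta)+Ch^2\big(1+I(\delta)/m^2\big).$$
Hence $I'\le C(I/m+\sqrt{1+I})$ on $[0,1]$. Since $m\ge\frac12$, Gronwall's inequality gives $1+I(1)\le C(1+I(0))$. Integrating the bound on $I'$ proves the lemma. ∎

We now assemble the bounding functions. As $\nu\to0$, (11) shows that $\chi(\mathbf 1,\nu)$ is of exact order $\nu$. Lemmas 5 and 6 and Theorem 2 (IV) then give $J_\nu(\mathbf 1)\to0$ and $J_\nu(z)\to J(z)$. By Lemma 1,
$$G(z,\nu)=J(z)+\frac4\theta\int_0^\nu t\ln\rho(z,t)\,dt.\tag{15}$$
By Lemma 5, $G$ is nonnegative and continuous on $(0,1]^p\times[0,\infty)$.

Moreover, $G\to\infty$ as $\min_jz_j\to0$, uniformly for bounded $\nu$. By (15) and Lemma 5, it is enough to check this for $\nu=1$. In that case the roots for $z\in[0,1]^p$ form a compact subset of $\mathbb H$. The only unbounded part of $\mathcal J$ is then $-a\sum_j\ln(1-yx_j)$, which tends to $+\infty$.

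**Proof of (I).** Take $\nu^2=\frac12$ and $f=e^{-G(\cdot,\nu)}$. Then $f(\mathbf 1)=1$, and $f\to0$ as $\min z_j\to0$. By (10) and Lemmas 3 and 4,
$$L_jf\ge\Big(\frac12-\frac38\Big)Hf>0.$$
By reduction and Theorem 1 (III), $f-F$ has no positive maximum. Thus $F\ge f$. With $q=\min\{p,m\}$, (15) and Lemma 5 give
$$G\le J+4\int_0^\nu t\Big[\ln\Big(1+\frac q{2\nu}\Big)+\ln\frac\nu t\Big]dt=J+\ln\Big(1+\frac q{\sqrt2}\Big)+\frac12\le J+\ln(2+2q).$$

**Proof of (II) and (III).** In the real case, we form $J$, $G$ and all related quantities with the parameters $(a+1,b-1)$, while $F$ and $L_j$ keep the parameters $(a,b)$. This adds $u/\sigma$ to the right side of (10). In the complex case we change nothing.

Put $U_j=u(z_j)/\sqrt{H(z_j)}$. In both cases, Lemmas 3 and 4 show that every positive multiple $f$ of $e^{-(1+\varepsilon)J_\nu}$ satisfies
$$\frac{L_jf}{(1+\varepsilon)H(z_j)f}\ge\varepsilon U_j^2-U_j+\nu^2-6\frac KH(z_j),\qquad6\frac KH\le\frac38.\tag{16}$$

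Fix a point $z^\circ$ and put
$$T=2+J(z^\circ),\qquad\varepsilon=\sqrt{\frac{\ln T}T},\qquad\nu_0=\varepsilon^{-1/2},\qquad\rho_0=C_0T^2.$$
Here $C_0\ge3$ is an absolute constant to be chosen, and the constants $C$ below do not depend on it. Note that $1\le\nu_0^2\le T$. For $0\le\nu\le\nu_0$, define
$$h(\nu)=\frac4\theta\int_\nu^{\nu_0}t\ln\frac{\rho_0\nu_0^3}{t^3}\,dt,\qquad f(z,\nu)=e^{-(1+\varepsilon)[G(z,\nu)+h(\nu)]}.$$
Then $0\le h\le h(0)\le C\sqrt{T\ln T}\,\ln C_0$. We claim that
$$F(z^\circ)\ge\tfrac12f(z^\circ,0).\tag{17}$$

Suppose not. Then $f(z,\nu)-F(z)$ attains a maximum larger than $\frac12f(z^\circ,0)$ on $(0,1]^p\times[0,\nu_0]$. From now on, $(z,\nu)$ is a maximum point. Since $f(\mathbf 1,\cdot)\le1$, we have $z\ne\mathbf 1$, and after reduction $z$ is interior. The inequality $f(z,\nu)>\frac12f(z^\circ,0)$ gives $G(z,\nu)\le T+h(0)$. By Lemma 6,
$$N^2\le CT\ln C_0.\tag{18}$$

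We next use maximality in $\nu$. We have
$$\partial_\nu(G+h)=\frac{4\nu}\theta\ln\frac{\rho\nu^3}{\rho_0\nu_0^3}.$$
By Lemma 5 this is negative near $0$, so $\nu>0$. By Theorem 1 (III), the right side of (16) is nonpositive for every $j$. Since $\varepsilon U^2-U\ge-\nu_0^2/4$, this excludes $\nu=\nu_0$. It also gives $\max_jU_j\le2/\varepsilon\le2T$.

Thus $\nu$ is interior, and $\rho=\rho_0\nu_0^3/\nu^3\ge2$. Lemma 5 yields
$$\beta\le\frac{2N}{\nu\rho}\le\frac{2N}{\rho_0}\min\{1,\nu^2\}.\tag{19}$$
By (18), $\beta\le\frac14$ if $C_0$ is large.

Let $l$ be the index of the largest coordinate of $z$. Then $\beta=\sin\frac{\omega_l-\omega_0}2$, so
$$x_*+y\le x_l+y\le\frac\beta{\sqrt{1-\beta^2}}\le0.26.$$
By (5),
$$\frac KH=\frac{\theta\Delta(x)}{4(1+x^2)^2(1-yx_*)^2},\qquad\frac u{\sqrt H}=\frac{g(x)\sqrt{\Delta(x)}}{2(1-yx_*)}.$$
Together with (8), these formulas give
$$\frac KH(z_l)\le C\beta^2,\qquad U_l\le C\beta\Big(\nu+\sum_jk_j\Big).$$
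If $x_j\ge1$, keeping only the $j$th term of (8) gives $x_j\le Ck_j\le CU_j$. Hence every $x_j$ is at most $CT$, and $\sum_jk_j\le CTN$. By (18) and (19),
$$U_l+6\frac KH(z_l)\le C\beta(1+\nu+TN)\le\frac{C\ln C_0}{C_0}\,\nu^2.$$
For large $C_0$ this is less than $\nu^2$. The right side of (16) is then positive for $j=l$, a contradiction. This proves (17).

With $C_0$ now fixed, (17) gives
$$-\ln F(z^\circ)\le(1+\varepsilon)\big(J(z^\circ)+h(0)\big)+\ln2\le J(z^\circ)+C\sqrt{T\ln T}.$$
In the complex case this is (II). In the real case it is the same inequality with $J^\sharp$ in place of $J$, and Lemma 7 gives (III). ∎

## Appendix E Proof of Theorem 5

We apply Theorems 3 and 4 along the following sequences.

- For the sign $+$, take $a=\alpha$, $b\to\infty$ and the points $z_j/b$. Use $b\zeta$ as the new complex variable.
- For the sign $-$, take $b=\alpha$, $a\to\infty$ and the points $1-z_j/a$. Use $a(1-\bar\zeta)$ as the new complex variable.

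The extreme eigenvalues of $Z^{-1}X$ have no atom at $1$. By the law of large numbers, $F$ tends to $\Pr\{X\preceq Z\}$ and $\Pr\{X\succeq Z\}$, respectively. It remains to show that $J\to J_\pm$.

In the first case, $b(E_*-1)\to is$ and $bx_*\to s/2$. In the second, $a(E_0+1)\to is$ and $ay\to s/2$, and the reflection replaces $E$ by $-\bar E$ and $x$ by $1/x$. So $\Phi$ converges to $\Phi_+$ and to $\overline{\Phi_-}$, respectively, and $\mathcal J$ converges to the expression (3). The convergence is smooth on compact subsets of $\mathbb H$.

At a root of $\Phi_\pm$, we have $\partial_{\bar\zeta}\Phi_\pm=0$ and
$$-\tfrac12\mathcal D\Phi_\pm=\alpha E(0)\sin^2\varphi(0)\pm\theta\sum_jE(z_j)\sin^2\varphi(z_j).$$
After division by $E(0)$, this has a nonzero imaginary part. So the root is nondegenerate and is a limit of roots of $\Phi$. By Theorem 2 it is unique, and $J\to J_\pm$.

Suppose instead that $\Phi_\pm$ has no root, but $\Phi$ has roots along a subsequence. In the new variable these roots are bounded and stay away from $0,z_1,\dots,z_p$. This follows from the first equation of (4) for the sign $+$, and from the second for the sign $-$. Every limit point is therefore real.

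The real part of the root equation places the limit point in $(0,\min z_j)$ for the sign $+$, and in $(\max z_j,\infty)$ for the sign $-$. Then $s$ and all $\xi_k$ tend to $0$, as does $bx_*$ or $ay$, respectively. Hence $J\to0=J_\pm$. ∎

## References

[1] J. Baslingker, R. Basu, S. Bhattacharjee and M. Krishnapur, "Optimal tail estimates in β-ensembles and applications to last passage percolation," arXiv:2405.12215.

[2] E. Brézin and D. J. Gross, "The external field problem in the large N limit of QCD," *Phys. Lett. B*, vol. 97, 1980.

[3] L. Chekhov and Yu. Makeenko, "The multicritical Kontsevich–Penner model," *Mod. Phys. Lett. A*, vol. 7, 1992.

[4] L. Chekhov and K. Palamarchuk, "Two-logarithm matrix model with an external field," arXiv:hep-th/9811200.

[5] X. Chen, "A likelihood ratio approach for probabilistic inequalities," arXiv:1308.4123.

[6] D. S. Dean and S. N. Majumdar, "Large deviations of extreme eigenvalues of random matrices," *Phys. Rev. Lett.*, vol. 97, 160201, 2006.

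[7] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[8] A. Guionnet and O. Zeitouni, "Large deviations asymptotics for spherical integrals," *J. Funct. Anal.*, vol. 188, 2002.

[9] H. Hashiguchi, Y. Numata, N. Takayama and A. Takemura, "Holonomic gradient method for the distribution function of the largest root of a Wishart matrix," arXiv:1201.0472.

[10] J. Husson and B. McKenna, "Large deviations for the largest eigenvalue of generalized sample covariance matrices," arXiv:2302.02847.

[11] K. Johansson, "Shape fluctuations and random matrices," *Comm. Math. Phys.*, vol. 209, 2000.

[12] P. Koev and A. Edelman, "The efficient evaluation of the hypergeometric function of a matrix argument," arXiv:math/0505344.

[13] M. Ledoux and B. Rider, "Small deviations for beta ensembles," *Electron. J. Probab.*, vol. 15, 2010.

[14] A. Maillard, "Large deviations of extreme eigenvalues of generalized sample covariance matrices," arXiv:2008.09496.

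[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[16] P. Vivo, S. N. Majumdar and O. Bohigas, "Large deviations of the maximum eigenvalue in Wishart random matrices," *J. Phys. A*, vol. 40, 2007.

[17] S. Wang and Q. Zeng, "Lower tail large deviations of the extreme eigenvalue of beta-ensembles," arXiv:2611.41242.

[18] Z. Yan, "A class of generalized hypergeometric functions in several variables," *Canad. J. Math.*, vol. 44, 1992.
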